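# Regret on Every Path: Minimax $\frac32\ln T$ Regret for Self-Normalized sub-Gaussian Betting on Unbounded Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agrawal and Ramdas bound the regret of a sub-Gaussian mixture on a "Ville event" $\mathcal E_\alpha$, on the grounds that unbounded data rule out a small bound on all paths. We show that for both of their heavy-tailed variance proxies (symmetric and finite-variance), the minimax regret over *all* real sequences of length $T$ is $\frac32\ln T+O(1)$. Every mixture with a fixed prior has at least linear regret. More generally, the minimax regret on $\mathcal E_\alpha$ is $\ln T+\frac12\ln\min\{\ln(T/\alpha),T\}+O(1)$, uniformly in $T$ and $\alpha\le\frac12$. If the bettor may use any test supermartingale for symmetry, the last $T$ in this formula becomes $\sqrt T$, and the worst-case regret is $\frac54\ln T+O(1)$. For conditionally symmetric data, a nondecreasing regret bound $b(t)$ can hold eventually almost surely if and only if $\sum_t\sqrt{b(t)}e^{-b(t)}<\infty$. We also obtain the exact orders of the worst-case tail and of the critical exponential moment of a self-normalized, conditionally symmetric sum.

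## 1 Introduction

The regret of betting on bounded data is well understood. Cover (1991) showed that a mixture of constant bets has logarithmic regret on every sequence. With one free parameter, the minimax value is $\frac12\ln T+O(1)$ (Ordentlich and Cover, 1998).

Agrawal and Ramdas (2025) study unbounded data, where a constant bet $\eta$ earns $\exp(\eta S_T-\eta^2V_T/2)$ for a variance proxy $V_T$. They argue that one extreme observation can make the regret arbitrarily large, and so they prove *conditional* bounds. On the Ville event $\mathcal E_\alpha$, where the wealth never exceeds $1/\alpha$, Robbins' mixture has regret of order $\ln\ln V_T+\ln(1/\alpha)$ once $V_T$ is large.

We ask whether the conditioning and the dependence on $V_T$ can be removed, and at what cost. When $V_t=t$, one observation does defeat every strategy. But the two proxies that they use for heavy-tailed data contain $\sum_iX_i^2$, so an extreme observation also limits the gain of the best bet. For these proxies we determine the cost up to an additive constant. In brief:

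> The optimal regret is $\frac32\ln T$ on *all* paths and about $\ln T$ on the Ville event. No fixed mixture comes close to either.

**Contributions.**

1. We give an explicit strategy with regret at most $\frac32\ln T+O(1)$ on every real sequence (Theorem 3.2). Fixed mixtures and plug-in strategies have at least linear regret, even on their own Ville events (Theorem 3.1).

2. We prove matching lower bounds, for all paths and for every Ville event with $\alpha\le\frac12$ (Theorem 4.1). The theorem also solves the larger game in which every test supermartingale for symmetry is allowed. There the constant $\frac32$ becomes $\frac54$.

3. For conditionally symmetric data, we show that the largest value of $\mathbb E\exp(S_T^2/2V_T)$ has order $T^{5/4}$, and we find the worst-case tail of $|S_T|/\sqrt{V_T}$ (Corollary 4.3). A series test characterizes the attainable almost sure regret bounds (Theorem 4.4). In particular, $\ln\ln V_T$ cannot be replaced by $\ln\ln T$, or even by $\ln T$.

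4. One horizon-free strategy has regret at most $(\frac32+o(1))\ln t$ on all paths, and at most $(1+o(1))\ln\ln t$ almost surely under every iid null, however heavy its tails (Theorem 5.1).

**Paper outline.** Section 2 defines the games and discusses earlier work. Section 3 constructs the strategy. Section 4 contains the lower bounds and their consequences. Section 5 removes the horizon and treats iid data, and Section 6 concludes. The auxiliary lemmas are proved in the appendices.

## 2 Preliminaries: Background and Literature

### 2.1 Setup

Fix $\beta>0$ and $\kappa\ge0$, and let $v(x)=x^2/\beta+\kappa$. For an arbitrary real sequence $X_1,X_2,\dots$, put
$$S_t=\sum_{i\le t}X_i,\qquad V_t=\sum_{i\le t}v(X_i),\qquad f_t(\eta)=\eta S_t-\frac{\eta^2V_t}{2}.$$
The *symmetric proxy* has $(\beta,\kappa)=(1,0)$. The *finite-variance proxy* has $(\beta,\kappa)=(3,2\sigma^2/3)$. These are Examples 3 and 4 in Appendix A of Agrawal and Ramdas (2025).

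With $0/0=0$ and $1/0=\infty$, let
$$Z_t=\frac{|S_t|}{\sqrt{V_t}},\qquad L_t^*=\max_\eta f_t(\eta)=\frac{Z_t^2}{2}.$$
Since $\eta x-\eta^2v(x)/2\le\beta/2$ for all $\eta$ and $x$,
$$L_t^*\le L_{t-1}^*+\beta/2\qquad\text{and}\qquad Z_t^2\le\beta t.\tag{1}$$

A *wealth process* is a sequence of nonnegative Borel functions $W_t$ of $X_1,\dots,X_t$, with $W_0=1$. Its regret is $R_t=L_t^*-\ln W_t$, and its Ville event is $\mathcal E_\alpha=\{\sup_tW_t\le1/\alpha\}$. We consider two classes.

- **Portfolios, $\mathcal W_{\rm port}$.** Before round $t$, Skeptic chooses a probability measure $\pi_t$ on $\mathbb R$ from the past data. Reality then reveals $X_t$, and
$$W_t=W_{t-1}\int e^{\eta X_t-\eta^2v(X_t)/2}\,\pi_t(d\eta).$$
This is the game in Appendix D of Agrawal and Ramdas (2025). Mass at $\eta=0$ is cash.

- **Test supermartingales for symmetry, $\mathcal W_{\rm sym}$.** The only requirement is that $\frac12\{W_t(h,x)+W_t(h,-x)\}\le W_{t-1}(h)$ for every history $h$ and every $x$. This class is always used with the symmetric proxy. It then contains $\mathcal W_{\rm port}$, because $\cosh y\le e^{y^2/2}$.

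For either class, the minimax regret on the Ville event is
$$\mathcal R_T(\alpha)=\inf_W\ \sup_{(X_t)\in\mathcal E_\alpha}\ \max_{1\le t\le T}R_t.$$
For $\alpha=0$, the supremum runs over all paths. In both classes an observation equal to $0$ cannot increase the wealth. So a finite path on which the wealth stays at most $1/\alpha$ extends, by zeros, to a path in $\mathcal E_\alpha$.

The constants $c,C,c_0,\dots$ are positive and depend only on $\beta$. Those without subscripts may change from line to line.

### 2.2 Background

A law is *conditionally symmetric* if each $X_t$ is symmetric about zero given the past. The members of $\mathcal W_{\rm sym}$ are exactly the wealth processes that are supermartingales under all such laws.

Portfolio wealth is a supermartingale whenever $\mathbb E[e^{\eta X_t-\eta^2v(X_t)/2}\mid X_1,\dots,X_{t-1}]\le1$ for all $\eta$. For the symmetric proxy, this holds under conditional symmetry (de la Peña, 1999). For the finite-variance proxy, it holds when the conditional mean is zero and the conditional variance is at most $\sigma^2$ (Delyon, 2009).

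Ville's inequality (Ville, 1939) states that a nonnegative supermartingale started at $1$ satisfies $P(\sup_tW_t\ge1/\alpha)\le\alpha$. In particular, it is almost surely bounded.

### 2.3 Literature Review

Orabona and Jun (2023) use Robbins-type priors for betting on bounded data. Agrawal and Ramdas (2026) combine logarithmic worst-case regret with iterated-logarithmic almost sure regret in that setting, and note that they obtain no worst-case guarantee for unbounded data. Agrawal et al. (2021) prove logarithmic regret for unbounded data against a constrained comparator. Our comparator is unconstrained.

The closest probabilistic work is that of Chen et al. (2026). Classical bounds on $Z_T$ depend on the scale of $V_T$ (de la Peña et al., 2004). Chen et al. remove this dependence for fair signs with predictable magnitudes. They prove
$$\mathbb E\,e^{aZ_T^2}\le T\,e^{a/(1-2a)}\qquad\text{for }0<a\le\tfrac14,$$
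and show that $\mathbb EZ_T^2$ can have order $\ln T$. They also obtain scale-free $O(\ln T)$ regret in one-dimensional online least squares, where the covariate is seen before the prediction. Since $L_T^*=Z_T^2/2$, betting regret corresponds to $a=\frac12$, which their inequality does not reach. Corollary 4.3 gives the exact order there.

Several of our ingredients come from earlier work. The improper prior $d\eta/\eta$ is used by Koolen and van Erven (2015). Activating a learning rate only when the observed scale makes it relevant is a device of Mhammedi et al. (2019). Ramdas et al. (2020) show that sub-Gaussian bets are inadmissible for testing symmetry, and Vovk and Wang (2024) study the exact bets $e^{\eta x}/\cosh(\eta x)$. Integrating a change of measure over $\eta$ to estimate a crossing probability goes back to Robbins and Siegmund (1970). Finally, the scale $T^{1/4}$ for iid signs is familiar from the critical Curie–Weiss model (Ellis and Newman, 1978).

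## 3 Warm-up: Logarithmic Regret on Every Path

We first rule out the two standard kinds of portfolio. A *fixed mixture* has wealth $\int e^{f_t(\eta)}\pi(d\eta)$ for a prior $\pi$, which may depend on $T$. A *plug-in strategy* takes every $\pi_t$ to be a point mass.

**Theorem 3.1.** *For every fixed mixture and every plug-in strategy, the supremum of $R_T$ over $\mathcal E_{1/2}$ is at least $\beta T/2$. It is infinite for a fixed mixture with $\pi(\{0\})=0$.*

*Proof.* Take $X_1=\dots=X_T=M$ and let $M\to\infty$. Then $L_T^*\to\beta T/2$. For a fixed mixture, (1) and dominated convergence give $W_t\to\pi(\{0\})\le1$ for each $1\le t\le T$. This proves both claims about mixtures.

If a plug-in strategy always bets $0$ on this path, its wealth stays at $1$. Otherwise, answer its first nonzero bet with a very large observation, followed by zeros. This makes $W_T$ arbitrarily small. ∎

A fixed prior fails because it must divide its money among infinitely many scales in advance. We keep the money in cash until a scale is needed. Define
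$$a_t=\sqrt{v(X_t)},\qquad A_t=\sum_{i\le t}a_i,\qquad \Delta_t=\frac{a_t}{A_t}\in[0,1],\qquad J_t=\Big\{\eta:\frac1{A_t}\le|\eta|<\frac1{A_{t-1}}\Big\}.$$
Let $K=30e^{\beta+\sqrt\beta}$. Take weights $w_t$, each a function of $X_1,\dots,X_t$, such that on every path
$$\tfrac12\ge w_1\ge w_2\ge\dots\ge0\qquad\text{and}\qquad K\sum_tw_t\Delta_t\le\tfrac12.\tag{2}$$

**The strategy.** Start with all wealth in cash. At the end of round $t$, open an account for each $\eta\in J_t$, and move into it from cash the amount
$$w_t\,e^{\eta S_t-\eta^2V_t/4}\,\frac{d\eta}{|\eta|}.$$
From then on, account $\eta$ stays fully invested in the bet $\eta$. Let $W_t$ be the total of the cash and the accounts.

For the symmetric proxy, define $\widetilde W_t$ in the same way, but multiply each open account in round $i$ by $e^{\eta X_i}/\cosh(\eta X_i)$. Write $\widetilde R_t$ for its regret.

**Theorem 3.2.** *Under (2), $W\in\mathcal W_{\rm port}$ and $\widetilde W\in\mathcal W_{\rm sym}$. On every path and for every $t\ge1$,*
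$$R_t\le\frac12+\ln\frac1{w_t}+\ln(1+Z_t),\tag{3}$$
$$\widetilde R_t\le\frac12+\ln\frac1{w_t}+\ln(1+Z_t)-\frac{Z_t^4}{48t}.\tag{4}$$

The main point is that the accounts opened in round $t$ cost at most $Kw_t\Delta_t$, however many orders of magnitude $J_t$ spans. The proof is in Appendix A.

To use (3) when the wealth is bounded, we need one elementary fact. For $z\ge0$ and $B\ge1$,
$$z^2/2\le B+\ln(1+z)\quad\Longrightarrow\quad1+z\le4\sqrt B.\tag{5}$$
Indeed, $\ln(1+z)\le z$ gives $z\le1+\sqrt{1+2B}$.

## 4 Main Result: Minimax Regret up to an Additive Constant

**Theorem 4.1.** *For all $T\ge2$ and $\alpha\in[0,\frac12]$,*
$$\mathcal R_T^{\rm port}(\alpha)=\ln T+\frac12\ln\min\Big\{\ln\frac T\alpha,\ T\Big\}+O(1),$$
$$\mathcal R_T^{\rm sym}(\alpha)=\ln T+\frac12\ln\min\Big\{\ln\frac T\alpha,\ \sqrt T\Big\}+O(1).$$
*The $O(1)$ terms are bounded by a constant that depends only on $\beta$. In particular, over all paths,*
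$$\mathcal R_T^{\rm port}(0)=\tfrac32\ln T+O(1)\qquad\text{and}\qquad\mathcal R_T^{\rm sym}(0)=\tfrac54\ln T+O(1).$$

The two terms have different sources. Reality can erase the past by moving to a much larger scale, and can do so a number of times proportional to $T$. This costs Skeptic $\ln T$. Within one scale, Skeptic must locate the best bet to relative accuracy $1/Z_t$, which costs $\ln Z_t$.

On the Ville event, the relevant values of $Z_t^2$ are at most of order $\ln(T/\alpha)$. Over all paths they reach order $T$. In $\mathcal W_{\rm sym}$, the last term of (4) makes values beyond order $\sqrt T$ harmless. So restricting a test of symmetry to sub-Gaussian bets costs $\frac14\ln T+O(1)$ in the worst case, but only $O(1)$ when $\ln(1/\alpha)\le\sqrt T$.

**Proof sketch.** Step 1 reads the upper bounds off Theorem 3.2. Step 2 constructs a random string of *bounded expected length* that drives $L^*$ to a level $\Lambda$ with probability of order $\sqrt\Lambda e^{-\Lambda}$, while being essentially fair to Skeptic. Everything beyond $\ln T$ in the lower bounds comes from the factor $\sqrt\Lambda$. The string has maximal length $O(\Lambda^2)$ in the symmetric game and $O(\Lambda)$ in the portfolio game. Repeating it at growing scales gives the next proposition. Step 3 combines the proposition with Ville's inequality.

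**Proposition 4.2.** *There are constants $c_0,\Lambda_0$ such that the following hold with $\Gamma=c_0T\sqrt\Lambda\,e^{-\Lambda}$.*

*(a) Take the symmetric proxy and $\Lambda_0\le\Lambda\le c_0\sqrt T$. After any history of length $s\ge0$, there is a finitely supported, conditionally symmetric law for the next $T$ observations with*
$$P(L^*_{s+T}\ge\Lambda-1)\ge\frac{\Gamma}{1+\Gamma}.$$

*(b) Take any $(\beta,\kappa)$, any $W\in\mathcal W_{\rm port}$, and $\Lambda_0\le\Lambda\le c_0T$. There is a finitely supported law for $X_1,\dots,X_T$ with*
$$P\Big(\max_{t\le T}L^*_t\ge\Lambda-1\Big)\ge\frac{\Gamma}{1+\Gamma}\qquad\text{and}\qquad P\Big(\max_{t\le T}W_t>\frac1\alpha\Big)\le\frac{4\alpha}3\quad\text{for all }\alpha>0.$$

**Self-normalized inequalities from regret bounds.** For independent symmetric data, $P(Z_T\ge z)\le2e^{-z^2/2}$ by Hoeffding's inequality. The next result gives the price of letting the magnitudes depend on earlier signs. Here $\asymp$ denotes equality up to universal constant factors.

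**Corollary 4.3.** *Take the symmetric proxy, and let the suprema run over conditionally symmetric laws. There is a universal $c_1>0$ such that, for $1\le z\le c_1T^{1/4}$,*
$$\sup_PP(Z_T\ge z)\asymp\sup_PP\Big(\max_{t\le T}Z_t\ge z\Big)\asymp\min\big\{1,\ Tz\,e^{-z^2/2}\big\}.$$
*Moreover, for all $T\ge1$,*
$$\sup_P\ \mathbb E_P\exp\Big(\frac{S_T^2}{2V_T}\Big)\asymp T^{5/4}.$$

*Proof.* Use $w_t=\mathbf 1\{t\le T\}/(2KT)$. By (3), $W_t\ge e^{Z_t^2/2}/\{CT(1+Z_t)\}$ for $t\le T$. The right side increases in $Z_t$ on $[1,\infty)$, so Ville's inequality gives the upper tail bound. Next,
$$\sup_{z\ge0}\Big\{\ln(1+z)-\frac{z^4}{48T}\Big\}\le\frac14\ln T+C,\tag{6}$$
as is seen by writing $z=yT^{1/4}$. Hence (4) gives $e^{Z_T^2/2}\le CT^{5/4}\widetilde W_T$. Since $\mathbb E\widetilde W_T\le1$, the upper moment bound follows.

For the lower tail bound, apply Proposition 4.2(a) with $s=0$ and $\Lambda=\Lambda_0+1+z^2/2$. This is allowed if $c_1$ is small enough. For large $T$, the choice $z=c_1T^{1/4}$ then gives a law with $\mathbb Ee^{Z_T^2/2}\ge cTz$. For bounded $T$, use $e^{Z_T^2/2}\ge1$. ∎

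We turn to bounds that hold eventually. Agrawal and Ramdas (2025) obtain $(1+o(1))\ln\ln V_t$ on paths with bounded wealth and $V_t\to\infty$. The next theorem characterizes such bounds when they are expressed through $t$.

**Theorem 4.4.** *Take the symmetric proxy, and let $b:\mathbb N\to[1,\infty)$ be nondecreasing.*

*(a) If $\sum_t\sqrt{b(t)}\,e^{-b(t)}<\infty$, then some $W\in\mathcal W_{\rm port}$ has $R_t-b(t)\to-\infty$ on every path with bounded wealth. This holds almost surely under every conditionally symmetric law.*

*(b) If the series diverges, then there is a conditionally symmetric law under which every $W\in\mathcal W_{\rm sym}$ has $\limsup_t\{R_t-b(t)\}=\infty$ almost surely.*

For example, the eventual bound $\ln t+\frac32\ln\ln t+(1+\varepsilon)\ln\ln\ln t$ is attainable exactly when $\varepsilon>0$.

*Proof.* The function $g(t)=\sqrt{b(t)}e^{-b(t)}$ is nonincreasing.

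(a) By dominated convergence, there are integers $t_j$ with $\sum_tg(\max\{t,t_j\})\le2^{-j}$. The weights
$$w_t=\frac1{2K}\sum_{j\ge1}g(\max\{t,t_j\})$$
satisfy (2), and $w_t/g(t)\to\infty$. So (3) gives
$$R_t\le b(t)-\tfrac12\ln b(t)+\ln(1+Z_t)-r_t,\qquad\text{where }r_t\to\infty.$$
If the wealth is bounded, then eventually $Z_t^2/2=R_t+\ln W_t\le b(t)+\ln(1+Z_t)$. By (5), eventually $R_t\le b(t)+\ln4-r_t$.

(b) By Cauchy condensation, $\sum_k2^kg(2^k)=\infty$. The indices with $b(2^k)>k$ contribute at most $\sum_k2^k\sqrt k\,e^{-k}<\infty$, and we discard them. Choose $r_k\in[0,k]$ tending to infinity so slowly that $\sum e^{-r_k}2^kg(2^k)$ still diverges over the remaining indices. Put $\Lambda_k=b(2^k)+r_k\le2k$.

For each large remaining $k$, generate the block of times $(2^{k-1},2^k]$ by Proposition 4.2(a) at level $\Lambda_k$. Set all other observations to zero. The corresponding values of $\Gamma$ satisfy $\Gamma_k\ge\frac{c_0}2e^{-r_k}2^kg(2^k)$, so $\sum\Gamma_k/(1+\Gamma_k)=\infty$.

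By the conditional Borel–Cantelli lemma, almost surely $L^*_{2^k}\ge b(2^k)+r_k-1$ for infinitely many $k$. Every $W\in\mathcal W_{\rm sym}$ is almost surely bounded, which proves the claim. ∎

### 4.1 Proof of Theorem 4.1

The proof uses three lemmas, which are stated here and proved in Appendix B.

#### 4.1.1 Step 1: the upper bounds

Take $w_t=\mathbf 1\{t\le T\}/(2KT)$ and $C_0=\frac12+\ln(2K)$. By (3), for $t\le T$,
$$R_t\le\ln T+\ln(1+Z_t)+C_0.$$
By (1), this is at most $\frac32\ln T+C$ on every path. On $\mathcal E_\alpha$ it also gives $Z_t^2/2\le\ln(T/\alpha)+C_0+\ln(1+Z_t)$. Since $\ln(T/\alpha)\ge1$, (5) yields $R_t\le\ln T+\frac12\ln\ln(T/\alpha)+C$.

For the symmetric proxy this strategy also lies in $\mathcal W_{\rm sym}$. Finally, (4) and (6) give $\widetilde R_t\le\frac54\ln T+C$ on every path for $t\le T$. This proves both upper bounds.

#### 4.1.2 Step 2: strategies for Reality

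This step proves Proposition 4.2. A *trial* is a random string $\xi=(\xi_1,\dots,\xi_\ell)$ of nonzero reals, with random length $\ell\ge1$ and finitely many possible values. The *score* of a string is
$$L(\xi)=\frac{\beta\,(\sum_j\xi_j)^2}{2\sum_j\xi_j^2}.$$
As in (1), appending one entry raises the score by at most $\beta/2$. The trial *succeeds* if $L(\xi)\ge\Lambda$.

If $M\xi$ is appended to any fixed history, the resulting value of $L^*$ tends to $L(\xi)$ as $M\to\infty$. So before starting a trial, Reality can pick a scale $M$ such that success implies $L^*\ge\Lambda-1$. Every sufficiently large $M$ will do.

**Repeating a trial.** Suppose that a trial has length at most $T/2$, mean length $\bar\ell$, and success probability $p$. Reality plays independent copies, each at a scale chosen as above. A new copy is started as long as none has succeeded and fewer than $T/2$ rounds have been used. All copies finish by round $T$.

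Let $\nu$ be the number of copies played, and let $\theta$ be the probability that one succeeds. The event $\{\nu\ge k\}$ depends only on the first $k-1$ copies. Hence $\theta=p\,\mathbb E\nu$, and the expected total length is $\bar\ell\,\mathbb E\nu$. If no copy succeeds, the total length is at least $T/2$. So $\bar\ell\,\mathbb E\nu\ge(1-\theta)T/2$, and
$$\theta\ge(1-\theta)\,\frac{pT}{2\bar\ell}.\tag{7}$$

**The symmetric game.**

**Lemma 4.5.** *Let $\beta=1$ and $\Lambda\ge1$. There is a trial made of deterministic magnitudes and independent fair signs, ended at a stopping time, with*
$$\ell\le33\Lambda^2,\qquad\bar\ell\le C,\qquad p\ge c\sqrt\Lambda\,e^{-\Lambda}.$$

Repeat this trial and fill the remaining rounds with zeros. The law is conditionally symmetric, and the zeros leave $L^*$ unchanged. For small enough $c_0$, (7) gives Proposition 4.2(a).

**The portfolio game.** Against a portfolio, a very large observation wipes out everything except cash. Reality can use this threat to offset a strong drift in the other observations. To retain the factor $\sqrt\Lambda$, the drift must be fair to second order around the currently best bet. The next lemma supplies such a drift.

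**Lemma 4.6.** *For every $\beta>0$ there are $u_1,u_2,p_1,p_2>0$ such that*
$$G(\lambda)=\sum_{i=1}^2p_i\exp\Big(\lambda u_i-\frac{\lambda^2u_i^2}{2\beta}\Big)$$
*satisfies $G(\lambda)<G(1)=1$ for all $\lambda\ne1$, and $G'(1)=G''(1)=0$.*

In particular, $\rho:=p_1+p_2=G(0)<1$. Let $n=1+\lceil2\Lambda/\ln(1/\rho)\rceil$. Start a trial with $\xi_1=1$, and continue from $\xi_1,\dots,\xi_j$ as follows.

- If the score is at least $\Lambda$, or $j=n$, the trial ends.
- Otherwise, let $\hat\eta=\beta\sum_{k\le j}\xi_k/\sum_{k\le j}\xi_k^2$. With probability $p_i$, append $u_i/\hat\eta$. With probability $1-\rho$, *abort*, which ends the trial.

All entries are positive, so $\hat\eta>0$ throughout.

**Lemma 4.7.** *There is a constant $\Lambda_0$ such that, for $\Lambda\ge\Lambda_0$, this trial has*
$$\ell\le C\Lambda,\qquad\bar\ell\le\frac1{1-\rho},\qquad p\ge c\sqrt\Lambda\,e^{-\Lambda}.$$

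Fix $W\in\mathcal W_{\rm port}$ and $\delta>0$ with $(1+\delta)^T\le4/3$. Call $x$ *large at round $t$* if
$$\int e^{\eta x-\eta^2v(x)/2}\,\pi_t(d\eta)\le\pi_t(\{0\})+\delta.$$
The integrand is at most $e^{\beta/2}$, and for $\eta\neq0$ it tends to $0$ as $x\to\infty$. By dominated convergence, every sufficiently big $x$ is large at round $t$.

Reality repeats the trial, choosing each scale $M$ so that the opening observation $M$ is also large at its round. When no more trials are to be started, Reality plays large observations until round $T$. An abort is drawn only after Skeptic has chosen $\pi_t$, and the ensuing large observation is played in that same round. For small enough $c_0$, Lemma 4.7 and (7) give the first inequality of Proposition 4.2(b).

It remains to bound the wealth. Write $\pi^0=\pi_t(\{0\})$. In a round with no random draw, the observation is large, so the wealth is multiplied by at most $1+\delta$.

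In a round with a draw, the two continuing observations are $x_i=Mu_i/\hat\eta$. Since $\kappa\ge0$,
$$\sum_ip_i\,e^{\eta x_i-\eta^2v(x_i)/2}\le G(\eta M/\hat\eta).$$
The right side is at most $1$ for $\eta\ne0$ and equals $\rho$ for $\eta=0$. Adding the contribution of an abort, the conditional expectation of Skeptic's multiplier is at most
$$(1-\pi^0)+\rho\pi^0+(1-\rho)(\pi^0+\delta)\le1+\delta.$$
Thus $(1+\delta)^{-t}W_t$ is a supermartingale up to time $T$. Ville's inequality gives the second inequality of Proposition 4.2(b). ∎

#### 4.1.3 Step 3: the lower bounds

Let $H=T$ for $\mathcal W_{\rm port}$ and $H=\sqrt T$ for $\mathcal W_{\rm sym}$. The zero path shows that $\mathcal R_T(\alpha)\ge0$. The claimed main terms are at most $\frac32\ln T$, so we may assume that $T$ exceeds a constant. Put $\gamma=\ln(T/\alpha)\ge\ln T$.

Suppose first that $\gamma\le c_0H/2$. Choose $C_1>0$ with $c_0e^{C_1}\ge6\sqrt2$, and let
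$$\Lambda=\gamma+\tfrac12\ln\gamma-C_1.$$
For large $T$ we have $\max\{\Lambda_0,\gamma/2\}\le\Lambda\le2\gamma\le c_0H$. Therefore
$$\Gamma=c_0e^{C_1}\alpha\sqrt{\Lambda/\gamma}\ge6\alpha,\qquad\frac\Gamma{1+\Gamma}\ge\frac{6\alpha}{1+6\alpha}\ge\frac{3\alpha}2.$$

Fix any $W$ in the class, and use the corresponding law from Proposition 4.2. With probability at least $3\alpha/2$, some $t\le T$ has $L_t^*\ge\Lambda-1$. With probability at most $4\alpha/3$, the wealth exceeds $1/\alpha$ by time $T$. (For $\mathcal W_{\rm sym}$, this follows directly from Ville's inequality.) Some path therefore lies in the first event and not in the second. Extended by zeros, it belongs to $\mathcal E_\alpha$ and has
$$\max_{t\le T}R_t\ge\Lambda-1-\ln\frac1\alpha=\ln T+\frac12\ln\gamma-C_1-1.$$

Now suppose that $\gamma>c_0H/2$, which includes $\alpha=0$. Let $\alpha'=Te^{-c_0H/2}$. For large $T$ we have $\alpha<\alpha'\le\frac12$. The set of allowed paths grows as $\alpha$ decreases, so
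$$\mathcal R_T(\alpha)\ge\mathcal R_T(\alpha')\ge\ln T+\tfrac12\ln H-C.\qquad∎$$

## 5 Worst-case and typical regret together

Protection on every path is compatible with iterated-logarithmic regret on iid data. Let $N_t=\sum_{i\le t}\Delta_i$, which measures how many scales have been visited, and take
$$w_t=\frac1{2K(e+N_t)\ln^2(e+N_t)}.$$
These weights satisfy (2), because $\int_0^\infty dx/\{(e+x)\ln^2(e+x)\}=1$ and the integrand is decreasing. They use neither $T$ nor $\alpha$.

**Theorem 5.1.** *The portfolio of Section 3 with these weights has the following guarantees.*

1. *On every path, $R_t\le\frac32\ln t+2\ln\ln t+C$ for all $t\ge3$.*
2. *On every path with bounded wealth, $R_t\le(1+o(1))\ln t$.*
3. *For iid data with any law, $R_t\le\frac12\ln t+(1+o(1))\ln\ln t$ almost surely.*
4. *For iid data with $\mathbb Ee^{\eta X_1-\eta^2v(X_1)/2}\le1$ for all $\eta$, $R_t\le(1+o(1))\ln\ln t$ almost surely.*

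*Proof.* Write $B_t=\ln(1/w_t)\ge1$. By (1) and (3), $R_t\le B_t+\frac12\ln t+C$. On a path with bounded wealth, (3) and (5) give $R_t\le B_t+\frac12\ln B_t+O(1)$, with a constant depending on the path. Since $N_t\le t$, the first two claims follow.

For iid data, exchangeability gives $\mathbb E\Delta_t\le1/t$. For each $\varepsilon>0$, the sum $\sum_{t\ge2}\Delta_t/(\ln t)^{1+\varepsilon}$ thus has finite mean. So $N_t=O((\ln t)^{1+\varepsilon})$ almost surely, and hence $B_t\le(1+o(1))\ln\ln t$. This proves the third claim. In the fourth, the wealth is a nonnegative supermartingale and so is almost surely bounded. ∎

**Remark.** The fourth claim fails for every fixed atomless prior, including Robbins'. Take the symmetric proxy. For such a prior,
$$e^{-R_t}\le\sup_x\int e^{-V_t(\eta-x)^2/2}\pi(d\eta),$$
and the right side tends to $0$ as $V_t\to\infty$. Given any increasing sequence $(y_t)$, choose a symmetric law with $P(X_1^2\ge y_t)\ge t^{-1/2}$ for all $t$. Then $P(V_t<y_t)\le e^{-\sqrt t}$, so almost surely $V_t\ge y_t$ eventually. The regret of the mixture can therefore grow faster than any prescribed function of $t$ under an iid null.

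## 6 Conclusions

For the self-normalized variance proxies, unbounded data allow logarithmic regret on every path. The leading constant is $\frac32$, three times the constant for bounded data, and it drops to $\frac54$ if every fair bet on symmetry is allowed. Conditioning on a Ville event at a fixed level lowers both constants to $1$. Any iterated-logarithmic bound must therefore involve a data-dependent clock, such as $V_t$, or an assumption such as iid sampling.

We have not identified the additive constants in Theorem 4.1. For the finite-variance proxy, our lower bound concerns the portfolio game only, and does not cover a Skeptic who may also bet directly against the stated variance. It would also be interesting to find the minimax regret for proxies $v(x)$ that grow slightly faster than $x^2$.

## Appendix A: Proofs from Section 3

Both appendices use the even function $D(y)=y^2/2-\ln\cosh y$. It has $D(0)=D'(0)=0$ and $D''(y)=\tanh^2y$. We have $\tanh y\le y$ for $y\ge0$, and $\tanh y\ge3y/4$ on $[0,1]$. Hence
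$$0\le D(y)\le\min\Big\{\frac{y^2}2,\frac{y^4}{12}\Big\}\ \text{ for all }y,\qquad D(y)\ge\frac{y^4}{24}\ \text{ for }|y|\le1.\tag{8}$$
Also, $s\mapsto D(\sqrt s)$ is increasing and convex, since its derivative is $\frac12\{1-\tanh(\sqrt s)/\sqrt s\}$.

**Proof of Theorem 3.2.**

*The cash suffices.* We claim that
$$I_t:=\int_{J_t}e^{\eta S_t-\eta^2V_t/4}\frac{d\eta}{|\eta|}\le K\Delta_t.$$
If $a_t=0$, then $J_t$ is empty. Otherwise, put $u=|\eta|a_t$. Since $|X_i|\le\sqrt\beta\,a_i$ and $|\eta|A_{t-1}\le1$ on $J_t$, we have $\eta S_t\le\sqrt\beta(1+u)$. Also $\eta^2V_t\ge u^2$. Completing the square gives
$$I_t\le2e^{\beta+\sqrt\beta}\int_{a_t/A_t}^{a_t/A_{t-1}}e^{-(u-2\sqrt\beta)^2/4}\,\frac{du}u.$$
If $\Delta_t\le\frac12$, the last integral is at most $\ln(A_t/A_{t-1})=-\ln(1-\Delta_t)\le2\Delta_t$. If $\Delta_t>\frac12$, then $1/u\le2$ on the range of integration, so the integral is at most $2\int_{\mathbb R}e^{-u^2/4}du<7.2<15\Delta_t$. The claim follows.

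By (2), the cash never falls below $\frac12$. Taking $\pi_{t+1}$ to be the normalized holdings after round $t$ shows that $W\in\mathcal W_{\rm port}$. The factors $e^{\pm\eta x}/\cosh(\eta x)$ average to $1$, so $\widetilde W\in\mathcal W_{\rm sym}$.

*The case $Z_t<1$.* The cash alone bounds both regrets by $\frac12+\ln2$. This implies (3) and (4), because $w_t\le\frac12$ and $\ln(1+Z_t)\ge Z_t^4/48$.

*The case $Z_t\ge1$.* By symmetry, assume that $S_t>0$. The maximizer of $f_t$ is $\eta^*=Z_t/\sqrt{V_t}$. Since $\sqrt{V_t}\le A_t$, we have $\eta^*\ge1/A_t$. So every account in $I=[\eta^*,\eta^*+V_t^{-1/2}]$ is open by the end of round $t$.

An account opened at round $s\le t$ now holds
$$w_s\,e^{f_t(\eta)+\eta^2V_s/4}\,\frac{d\eta}{|\eta|}.$$
We have $w_s\ge w_t$ and $f_t\ge L_t^*-\frac12$ on $I$. Also $\int_Id\eta/\eta\ge1/(1+Z_t)$. Hence $W_t\ge w_te^{L_t^*-1/2}/(1+Z_t)$, which is (3).

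For $\widetilde W$, the exponent of the same account is
$$f_t(\eta)+\frac{\eta^2V_s}4+\sum_{s<i\le t}D(\eta X_i)\ \ge\ f_t(\eta)+\frac12\sum_{i\le t}D(\eta X_i),$$
by (8). For $\eta\in I$, Jensen's inequality and (8) give
$$\sum_{i\le t}D(\eta X_i)\ge tD\big(\eta\sqrt{V_t/t}\big)\ge tD\big(Z_t/\sqrt t\big)\ge\frac{Z_t^4}{24t},$$
where we used $Z_t\le\sqrt t$. Integrating over $I$ as before proves (4). ∎

## Appendix B: Proofs from Section 4

**Proof of Lemma 4.5.** Let $\xi_j=\pm m_j$ with independent fair signs, where
$$m_j^2=\max\{j^{-2/3},\,1/\Lambda\}\le1.$$
Put $s_j=\sum_{i\le j}\xi_i$ and $q_j=\sum_{i\le j}m_i^2$. Let $\ell$ be the first $j$ at which
$$\frac{s_j^2}{2q_j}\ge\Lambda\qquad\text{or}\qquad s_j<\frac{q_j}2-2.$$

*Length.* For $n=\lceil32\Lambda^2\rceil$ we have $q_n\ge32\Lambda$. If $s_n\ge q_n/2-2$, then $s_n\ge q_n/4$, so the score is at least $q_n/32\ge\Lambda$. Thus $\ell\le n\le33\Lambda^2$. Since $q_j\ge j^{1/3}$,
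$$P(\ell>j)\le e^{1-q_j/4}\,\mathbb Ee^{s_j/2}\le e^{1-q_j/8}\le e^{1-j^{1/3}/8}.$$
The right side is summable, so $\bar\ell\le C$.

*Success under a tilt.* For $\eta\in[1,2]$, let $Q_\eta$ make the $\xi_j$ independent, with
$$Q_\eta(\xi_j=\pm m_j)=\frac{e^{\pm\eta m_j}}{2\cosh(\eta m_j)}.$$
Under $Q_\eta$, the mean of $\xi_j$ is $m_j\tanh(\eta m_j)\ge\frac34m_j^2$. Hoeffding's lemma gives
$$\mathbb E_{Q_\eta}e^{-\xi_j/2}\le e^{-3m_j^2/8+m_j^2/8}=e^{-m_j^2/4}.$$
So $e^{q_j/4-s_j/2}$ is a $Q_\eta$-supermartingale. If the trial fails, this process exceeds $e$ at time $\ell$. Ville's inequality gives $Q_\eta(\text{success})\ge1-1/e>\frac12$.

*Changing measure.* By (8), $\sum_{j\le n}D(\eta m_j)\le\frac{16}{12}(4+33)<50$. The likelihood ratio of $Q_\eta$ to $P$ at time $\ell$ is therefore at most $e^{50}e^{\eta s_\ell-\eta^2q_\ell/2}$. Integrating over $\eta$,
$$\frac12\le e^{50}\,\mathbb E\Big[\mathbf 1_{\rm success}\int_1^2e^{\eta s_\ell-\eta^2q_\ell/2}\,d\eta\Big].$$
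On success, the score $L=s_\ell^2/(2q_\ell)$ lies in $[\Lambda,\Lambda+\frac12]$. If $q_\ell\ge L/16$, extending the inner integral to $\mathbb R$ bounds it by $3e^L/\sqrt{q_\ell}\le12e^L/\sqrt L$. If $q_\ell<L/16$, the inner integral is at most $e^{2|s_\ell|}\le e^{L/\sqrt2}$. In both cases it is at most $Ce^\Lambda/\sqrt\Lambda$. Hence $p\ge c\sqrt\Lambda e^{-\Lambda}$. ∎

**Proof of Lemma 4.6.** We take two Gaussian bumps at the separation where their weighted sums are about to become bimodal. For $m>1$, let
$$g_1(\lambda)=e^{-\beta(\lambda-1)^2/2},\qquad g_2(\lambda)=e^{-\beta(\lambda/m-1)^2/2}.$$
On $(1,m)$ we have $g_1'<0<g_2'$, so $\phi=\ln(-g_1'/g_2')$ is defined there. Writing $\lambda=1+(m-1)s$ with $s\in(0,1)$, differentiation gives
$$(m-1)\,\phi'(\lambda)=\frac1{s(1-s)}-\beta(m-1)^2\Big(s+\frac{1-s}{m^2}\Big).$$
The right side is strictly convex in $s$ and tends to $\infty$ at both endpoints. So it has a unique minimizer. The minimum value is continuous in $m$, because the second term is continuous in $m$ uniformly in $s$. This value tends to $4$ as $m\downarrow1$ and to $-\infty$ as $m\to\infty$.

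Choose $m$ for which the minimum is $0$. Then $\phi'\ge0$, with equality at exactly one point $\lambda_0$. In particular, $\phi$ is strictly increasing.

Let $F=g_1+e^{\phi(\lambda_0)}g_2$. Then $F'>0$ on $(-\infty,1]$ and $F'<0$ on $[m,\infty)$. On $(1,m)$,
$$F'=g_2'\,\big(e^{\phi(\lambda_0)}-e^{\phi}\big).$$
So $\lambda_0$ is the unique maximizer of $F$. The same formula and $\phi'(\lambda_0)=0$ give $F'(\lambda_0)=F''(\lambda_0)=0$.

The function $G(\lambda)=F(\lambda_0\lambda)/F(\lambda_0)$ has the required form, with $u_1=\beta\lambda_0$ and $u_2=\beta\lambda_0/m$. ∎

**Proof of Lemma 4.7.** The bounds on $\ell$ and $\bar\ell$ are immediate from the construction. To bound $p$, we first ignore the cap $n$ on the length.

*The score is a Markov chain.* Put $q_i=u_i^2/\beta$. If the current score is $L$, then
$$\hat\eta\sum_k\xi_k=\hat\eta^2\sum_k\xi_k^2/\beta=2L.$$
Appending $u_i/\hat\eta$ therefore changes the score to
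$$L_i'=\frac{(2L+u_i)^2}{2(2L+q_i)}=L+u_i-\frac{q_i}2+\frac{(u_i-q_i)^2}{4L+2q_i}.\tag{9}$$
The numbers $\tilde p_i=p_ie^{u_i-q_i/2}$ sum to $G(1)=1$. Let $\mu=\sum_i\tilde p_iq_i>0$. The identities $G'(1)=0$ and $G''(1)=0$ are equivalent, respectively, to
$$\sum_i\tilde p_i\Big(u_i-\frac{q_i}2\Big)=\frac\mu2\qquad\text{and}\qquad\sum_i\tilde p_i(u_i-q_i)^2=\mu.\tag{10}$$

*A submartingale.* For fixed $a$ and $L\to\infty$, (9) and (10) give
$$\begin{aligned}\sum_ip_i\,\frac{e^{L_i'}}{(L_i')^a}&=\frac{e^L}{L^a}\sum_i\tilde p_i\Big(1+\frac{(u_i-q_i)^2}{4L}-\frac{a(u_i-q_i/2)}L+O(L^{-2})\Big)\\&=\frac{e^L}{L^a}\Big(1+\frac{\mu(1-2a)}{4L}+O(L^{-2})\Big).\end{aligned}$$
Let $h(L)=e^L(L^{-1/2}-L^{-1})$. Subtracting the case $a=1$ from the case $a=\frac12$,
$$\sum_ip_ih(L_i')-h(L)=e^L\Big(\frac\mu{4L^2}+O(L^{-5/2})\Big).$$
This is nonnegative for all $L\ge L_0$, for some constant $L_0\ge1$. The function $h$ is nonpositive on $(0,1]$ and increases to infinity on $[1,\infty)$. Choose $L_1>L_0$ with $h(L_1)\ge h(L_0)+1$, and take $\Lambda_0>L_1+\beta/2$.

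Start the chain at a score in $[L_1,\Lambda)$. Stop it when it aborts or leaves $[L_0,\Lambda)$, which happens almost surely because $\rho<1$. The value of $h$ at the current score, replaced by $0$ upon an abort, is then a submartingale bounded above. Its final value is at most $h(\Lambda+\beta/2)$ on success, and at most $h(L_0)$ otherwise. By optional stopping, the probability of success is at least
$$\frac{h(L_1)-h(L_0)}{h(\Lambda+\beta/2)}\ge e^{-\beta/2}\sqrt\Lambda\,e^{-\Lambda}.$$

*The start and the cap.* The trial starts at score $\beta/2$. By (10), some $i$ has $u_i-q_i/2>0$. By (9), each draw of this $i$ raises the score by at least that amount. A bounded number of such draws brings the score into $[L_1,L_1+\beta/2]\subset[L_1,\Lambda)$. These draws occur with a positive probability that depends only on $\beta$.

The uncapped trial thus succeeds with probability at least $c\sqrt\Lambda e^{-\Lambda}$. Imposing the cap removes probability at most $\rho^{n-1}\le e^{-2\Lambda}$. For large enough $\Lambda_0$, this is less than half of the preceding bound. ∎
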